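# The Sharp Noise Threshold for Exact Imaging of Well-Separated Sources on Fine Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact support recovery when the measurement matrix has almost collinear columns and both the sparsity and the noise level are unknown. Le and Novikov's guarantee for Thresholding Orthogonal Matching Pursuit (TOMP) requires the gap between neighboring columns to exceed the interference between sources, which excludes fine grids. We introduce **Thresholding Exchange Pursuit** (TEP). If the vicinities of the sources are disjoint and obey a lower isometry bound, and the noise is rotationally invariant, TEP recovers the support with no gap or dynamic range condition. The admissible noise scales like the square root of the gap, and we prove a lower bound whose constant matches as the isometry defect tends to zero. We then consider passive arrays with a nearly linear number of random receiver–frequency pairs, Gaussian noise, and sources on a fine grid. There we determine the threshold for exact recovery up to a factor that tends to one as the separation of the sources, in wavelengths, grows. We also prove the guarantee for TOMP itself under weaker hypotheses.

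**Key words.** Passive array imaging, exact support recovery, vicinity, sharp threshold

**AMS subject classifications.** 68U10, 94A08

## 1. Introduction

Locating point sources on a grid from array data amounts to finding the support of $\rho$ in

$$\mathcal A\rho+e=b. \tag{1.1}$$

The matrix $\mathcal A\in\mathbb C^{N\times K}$ has unit columns $a_1,\dots,a_K$, no two of them collinear, and $e$ is noise. We write $S=\operatorname{supp}(\rho)$, $M=|S|\ge1$ and $\rho_{\min}=\min_{i\in S}|\rho_i|$. The angle $\theta_{jk}\in(0,\pi/2]$ between distinct columns is defined by $\cos\theta_{jk}=|\langle a_j,a_k\rangle|$.

As the grid is refined, the angles between neighboring columns tend to zero, and the usual incoherence assumptions fail. Following [8, 14], we group such columns together.

**Definition 1.1.** (*Vicinities*) A system of vicinities is a family of sets $V_k\subset\{1,\dots,K\}$ such that $k\in V_k$, and $j\in V_k$ if and only if $k\in V_j$. A set $\Omega$ is *admissible* if $j\notin V_k$ for all distinct $j,k\in\Omega$.

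Examples are the $\eta$-vicinities $\{j:|\langle a_j,a_k\rangle|\ge\eta\}$ and the balls of a fixed radius in the image window.

Le and Novikov [12] used vicinities to show that TOMP finds $S$ exactly, without being given $M$ or $\|e\|$. Their theorem needs the gap $1-\cos\theta_{ij}$ between a source and its neighbors to dominate both the relative noise and the interference from the other sources. The gap is quadratic in the mesh size, while the interference does not decrease under refinement. We ask what the true limit of exact recovery is, and whether an efficient algorithm with the same lack of prior knowledge reaches it. The following is an informal version of Theorem 6.2 and Corollary 6.3.

**Theorem 1.2.** (Sharp Threshold, informal) *Consider a random passive array with $N\gg M\log^2M\log K$ measurements and complex Gaussian noise of variance $\sigma^2$ per entry. Let $M\to\infty$ sources lie on a sufficiently fine grid, a large fixed number of wavelengths apart. Let $\theta_i$ be the smallest angle between the column of source $i$ and a neighboring column. Up to a factor that tends to one as the separation grows, the threshold for exact recovery is*

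$$\min_{i\in S}|\rho_i|\sin(\theta_i/2)=\sigma\sqrt{\log M}.$$

*Above this level TEP succeeds without knowing $M$ or $\sigma$. If the level is lowered, no estimator succeeds on all such scenes.*

Section 2 describes the imaging model, and section 3 discusses earlier work. TEP is introduced in section 4. Section 5 contains the results for general matrices, and section 6 applies them to arrays. All proofs are in section 7.

## 2. Passive Array Imaging

Let $d\in\{2,3\}$. The receivers lie in the hyperplane $\{x_d=0\}$ of $\mathbb R^d$. The image window $W$ is a closed coordinate box in $\{y_d>0\}$, and the grid points $y_1,\dots,y_K$ are the points of $W\cap h\mathbb Z^d$. The sources lie on the grid.

Let $\kappa$ be the central wavenumber. A measurement is a pair $\xi=(x,s)$, where $x$ is a receiver location and $s\kappa$ is the wavenumber used. Up to a constant factor, the Green's function of a homogeneous medium is

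$$f_y(\xi)=\frac{e^{\mathrm i\kappa s|x-y|}}{|x-y|}. \tag{2.1}$$

The column $a_k$ is the vector $(f_{y_k}(\xi_n))_{n=1}^N$, normalized to length one. We make no far-field or paraxial approximation.

By a *random array* we mean that $\xi_1,\dots,\xi_N$ are independent, with a Riemann integrable density $p$ that is compactly supported in $\mathbb R^{d-1}\times(0,\infty)$. The uniform density on an aperture times a frequency band is an example. Randomness of the array is used only for the results of section 6.

## 3. Sparsity Promoting Algorithms

Denote by $Q_\Omega$ the orthogonal projection onto the orthogonal complement of $\operatorname{span}\{a_j:j\in\Omega\}$, and put $r_\Omega=Q_\Omega b$. TOMP starts from $\Omega=\emptyset$. It adds an index maximizing $|\langle a_j,r_\Omega\rangle|$ for as long as this maximum exceeds $\tau\|r_\Omega\|$. As in the Square-Root LASSO [2], $\tau$ does not depend on the noise level.

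We recall [12, Theorem 5.2] in our notation. It uses $\eta$-vicinities and the following quantities:

- $g$ is the smallest gap $1-\cos\theta_{ij}$ over $i\in S$ and $j\in V_i\setminus\{i\}$;
- $\mu$ is the largest coherence between two sources;
- $\mu_V$ is the largest coherence between a source and a column in the vicinity of another source;
- $\Gamma=\max_i|\rho_i|/\rho_{\min}$ is the dynamic range.

For $\tau=\sqrt{2\log(K/\varepsilon)/N}$ and noise with uniformly distributed direction, that theorem gives exact recovery with probability $1-4\varepsilon$ if

$$g>\Gamma\Big(2M\mu_V+\tfrac83M^2\mu_V^2\Big)+\frac{2\tau\|e\|}{\rho_{\min}}, \tag{3.1}$$

$$\frac{2\tau\|e\|}{\rho_{\min}}\le\frac23-M\eta-\frac43M^2\eta^2,\qquad M\mu\le\frac14,\qquad M\tau\le\frac15. \tag{3.2}$$

The earlier results of Fannjiang and Liao [8] and of Moscoso, Novikov, Papanicolaou and Tsogka [14] locate noisy sources only up to their vicinities. On thin grids the LASSO generally selects neighbors of the true points as well [5]. Other stopping rules that ignore the noise level are known under incoherence or restricted isometry assumptions [11].

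One can also estimate the locations in the continuum and round them to the grid. For regularly sampled Fourier data, atomic norm minimization [13] and Gradient-MUSIC [6, 7] give location errors that are optimal up to constant or logarithmic factors. Sliding-OMP [9] is a greedy method for Fourier data. For general random measurements, [15] obtains the correct number of spikes at small noise. It uses a number of measurements that is quadratic in $M$, or nearly linear if the signs are random. We know of no earlier result that identifies the constant in the fine-grid threshold for many sources and attains it efficiently.

## 4. Thresholding Exchange Pursuit

### 4.1. From TOMP to TEP

Interference shifts the peak of $|\langle a_j,b\rangle|$ away from a source. On a fine grid the shift can exceed one cell, and TOMP never revises a selected index. We therefore let a new index replace all selected indices in its vicinity, and we allow deletions. The *moves* from an admissible set $\Omega$ are

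$$\Omega\to(\Omega\setminus V_k)\cup\{k\}\quad(1\le k\le K),\qquad \Omega\to\Omega\setminus\{j\}\quad(j\in\Omega).$$

They preserve admissibility. We compare sets by

$$F_\lambda(\Omega)=\|r_\Omega\|^2+\lambda^2|\Omega|.$$

These ingredients have precedents. Band exclusion and local optimization are due to [8]. Swaps for correlated designs appear in [10, 18], and local search with a decreasing $\ell_0$ penalty in [16]. Continuation is used in [20] to keep iterates sparse. Our stopping rule adapts that of [12].

### 4.2. Description of TEP

**Algorithm 4.1** Thresholding Exchange Pursuit (TEP)

**INPUT:** $\mathcal A$, $b$, vicinities $(V_k)$, parameter $\tau>0$.
**OUTPUT:** an index set $\Omega$.

1. Set $\Omega\leftarrow\emptyset$ and $\lambda\leftarrow\|b\|$. (Initialization)
2. While some move lowers $F_\lambda$ by more than $\lambda^2/N$, make any such move. (Exchange)
3. If $\lambda\le\tau\|r_\Omega\|$ or $r_\Omega=0$, return $\Omega$. (Stopping Criterion)
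4. Set $\lambda\leftarrow\lambda/\sqrt2$ and go to step 2. (Level Update)

We call $\Omega$ *stationary at level $\lambda$* if step 2 makes no move from it. Finding a move, or verifying stationarity, takes at most $K+|\Omega|$ least-squares fits.

## 5. Main Results

Unless stated otherwise, $\|e\|$ is fixed and the direction of $e$ is uniform on the unit sphere of $\mathbb C^N$. Complex Gaussian noise is covered by conditioning on $\|e\|$. Throughout, $0<\varepsilon\le1/2$.

**Definition 5.1.** (*Decoupling*) Suppose that the vicinities $V_i$, $i\in S$, are pairwise disjoint. The *blocks* are these vicinities and the singletons outside them. The set $S$ is *$\delta$-decoupled* if

$$\|\mathcal Az\|^2\ge(1-\delta)\sum_{B}\|\mathcal Az_B\|^2 \tag{5.1}$$

for every admissible $\Omega$ with $|\Omega|\le10M$ and every $z$ supported in $S\cup\Omega$. Here $z_B$ is the restriction of $z$ to the block $B$.

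If all vicinities are singletons, (5.1) is a lower restricted isometry bound. In general it imposes no lower bound on the angles within a vicinity.

**Theorem 5.2.** (Exact Recovery of TEP) *Let $S$ be $\delta$-decoupled with $0\le\delta\le1/4$, and let $\tau=9\sqrt{\log(2K/\varepsilon)/N}$. Suppose that*

$$M\tau^2\le\tfrac18,\qquad \rho_{\min}\ge3\tau\|e\|. \tag{5.2}$$

*If $e=0$, TEP returns $S$. Otherwise, with $\sigma_e=\|e\|/\sqrt{N-2}$, it returns $S$ with probability at least*

$$1-2\varepsilon-\sum_{i\in S}\ \sum_{j\in V_i\setminus\{i\}}\exp\left[-\left(\frac{(1-2\delta)|\rho_i|\sin(\theta_{ij}/2)}{\sigma_e}-1\right)_+^2\right]. \tag{5.3}$$

To compare with (3.1), put $g_i=\min_{j\ne i}(1-\cos\theta_{ij})$. The sum in (5.3) has at most $K$ terms, and $\sin^2(\theta_{ij}/2)\ge g_i/2$. Thus, given decoupling and $M\tau^2\le1/8$, the condition

$$|\rho_i|\sqrt{g_i}\ge3\tau\|e\|\qquad(i\in S)$$

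gives recovery with probability $1-3\varepsilon$. The gap has been replaced by its square root, and it no longer has to exceed the interference. The dynamic range does not appear. The bound on $M$ is of order $\tau^{-2}$ instead of $\tau^{-1}$.

The next theorem shows that $|\rho_i|\sin(\theta_{ij}/2)$ is the right quantity, including its constant as $\delta\to0$.

**Theorem 5.3.** (Lower Bound) *Let $S$ be $\delta$-decoupled with $0\le\delta\le1/4$, and let $e\sim\mathcal{CN}(0,\sigma^2I)$. Let $T\subset S$ have $m\ge2$ elements. For $i\in T$ choose $i'\in V_i\setminus\{i\}$, and suppose that $\{i':i\in T\}$ is admissible. Put*

$$t=\max_{i\in T}|\rho_i|\sin(\theta_{ii'}/2)/\sigma .$$

*Consider the $2^m$ scenes obtained from $\rho$ by moving some of the sources $i\in T$ to $i'$, with the same moduli and suitable phases. For every estimator, the probability of exact support recovery, averaged over these scenes, is at most*

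$$\mathbb P\Big(\sqrt\delta\,Z_0+\sqrt{1-\delta}\max_{1\le l\le m}Z_l\le\sqrt2\,t\Big), \tag{5.4}$$

*where the $Z_l$ are independent standard real Gaussians. For fixed $\delta$ and $c<1-\delta$, this tends to zero if $m\to\infty$ and $t^2\le c\log m$.*

Decoupling involves pairs of columns outside $S$, so it is not a consequence of (3.1)–(3.2). The following result concerns TOMP itself and contains the theorem of [12]. Its proof refines the classical arguments of [4, 17].

**Theorem 5.4.** (Exact Recovery of TOMP) *Let $\tau=\sqrt{2\log(K/\varepsilon)/N}$ and assume (5.2) for this $\tau$. Suppose that*

$$\mu_S:=\max_{i\in S}\sum_{k\in S\setminus\{i\}}|\langle a_i,a_k\rangle|\le\frac14$$

*and that*

$$1-\mu_S-\sum_{k\in S}|\langle a_j,a_k\rangle|>\|Q_Sa_j\|\,\frac{2\tau\|e\|}{\rho_{\min}}\qquad\text{for all }j\notin S. \tag{5.5}$$

*Then TOMP returns $S$ with probability at least $1-2\varepsilon$.*

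Conditions (3.2) imply (5.2) and $\mu_S\le1/4$. They also imply (5.5) outside the vicinities, where its left side is at least $3/4-M\eta$. For $j\in V_i\setminus S$, condition (5.5) follows from

$$1-\cos\theta_{ij}>2(M-1)\mu_V+\sin\theta_{ij}\,\frac{2\tau\|e\|}{\rho_{\min}},$$

which is weaker than (3.1).

The term $2(M-1)\mu_V$ cannot be lowered for any algorithm. To see this, let $M\ge2$, $0<g\le1/2$ and $\mu=g/(2M-2)$. Take $2M$ unit vectors with Gram matrix

$$\begin{pmatrix}G&H\\H&G\end{pmatrix},\qquad G=(1+\mu)I-\mu\mathbf 1\mathbf 1^\top,\quad H=(1-g-\mu)I+\mu\mathbf 1\mathbf 1^\top .$$

They exist because $G+H=(2-g)I$ and $G-H=2\mu(MI-\mathbf 1\mathbf 1^\top)$ are positive semidefinite. The first $M$ vectors and the last $M$ vectors have the same sum, and both supports have $g=2(M-1)\mu_V$. Removing the gap condition therefore requires a hypothesis of a different kind, such as (5.1).

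Theorem 5.2 rests on a deterministic statement. Write $b=\mathcal A\hat\rho+r$, where $r=r_S=Q_Se$ and $\hat\rho$ is supported in $S$. Define the unit vectors

$$u_{ij}=Q_{\{i\}}a_j/\sin\theta_{ij}.$$

**Proposition 5.5.** *Let $S$ be $\delta$-decoupled with $0\le\delta\le1/4$, let $N\ge4$, and let $M\tau^2\le1/8$. Put $\alpha=1-2\delta$ and $\nu=\tau\|r\|/6$. Suppose that:*

*(a) $|\langle r,w\rangle|\le\nu\sqrt{|J|}\,\|w\|$ for every index set $J$ and every $w\in\operatorname{span}\{a_j:j\in S\cup J\}$;*

*(b) $|\hat\rho_i|>\frac52\tau\|r\|$ for all $i\in S$;*

*(c) $\alpha|\hat\rho_i|\tan(\theta_{ij}/2)-|\langle u_{ij},r\rangle|>\|r\|/(2\sqrt N)$ for all $i\in S$ and $j\in V_i\setminus\{i\}$.*

*Then TEP returns $S$. Every iterate has at most $10M$ elements, and each level takes at most $8MN$ moves. If $r\ne0$, there are at most $1+2\log_2\big(3\|b\|/(2\tau\|r\|)\big)$ levels.*

These bounds on the work hold on the event whose probability is bounded in (5.3).

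## 6. Performance in Array Imaging

For the matrix of section 2 we use the vicinities

$$V_k=\{j:\kappa|y_j-y_k|<R\}.$$

**Proposition 6.1.** *Given $p$, $W$ and $\delta\in(0,1/4]$, there are constants $R\ge2$ and $C,c>0$ with the following property. Let $\kappa\ge C$, $K\ge2$ and $N\ge CM\log^2(2M)\log K$. With probability at least $1-2e^{-cN/M}$ over the array, every set of $M$ grid points at mutual distances at least $2R/\kappa$ is $\delta$-decoupled, and*

$$c\min\{\kappa|y_j-y_k|,1\}\le\sin\theta_{jk}\le C\min\{\kappa|y_j-y_k|,1\}\qquad(j\ne k). \tag{6.1}$$

The constants do not depend on $M$ or on the mesh size $h$. For Gaussian noise of variance $\sigma^2$, define

$$\chi_i=\min_{j\in V_i\setminus\{i\}}\sin(\theta_{ij}/2),\qquad t_i=|\rho_i|\chi_i/\sigma,$$

and let $i'$ be an index attaining the minimum.

**Theorem 6.2.** (Sharp Threshold) *Fix $p$, $W$ and $\gamma\in(0,1)$, and take $R$ from Proposition 6.1 with $\delta=\gamma/5$. Consider a sequence of problems with*

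$$\kappa\to\infty,\qquad \kappa h\le1,\qquad \frac{N}{M\log^2(2M)\log K}\to\infty .$$

*Fix arrays satisfying the conclusions of Proposition 6.1; a random array does so with probability tending to one. Let $e\sim\mathcal{CN}(0,\sigma^2I)$, and run TEP with the $\tau$ of Theorem 5.2 for $\varepsilon=1/K$.*

*(a) Suppose that the sources are at least $2R/\kappa$ apart, that $\rho_{\min}\ge50\sigma\sqrt{\log K}$, and that*

$$\sum_{i\in S}e^{-(1-\gamma)t_i^2}\to0 .$$

*Then TEP returns $S$ with probability tending to one. If $(\kappa h)^2\log K$ stays bounded, the condition on $\rho_{\min}$ can be omitted.*

*(b) Suppose that the sources are at least $4R/\kappa$ apart and that*

$$\sum_{i\in S}e^{-(1+\gamma)t_i^2}\to\infty .$$

*Then there is a family of $2R/\kappa$-separated scenes over which the average success probability of every estimator tends to zero. These scenes are obtained from $\rho$ by moving some sources $i$ to $i'$ and changing their phases.*

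**Corollary 6.3.** *In the setting of Theorem 6.2, suppose also that $M\to\infty$, $M=o(\kappa^d)$ and $(\kappa h)^2\log K=o(\log M)$. Consider all scenes with $M$ sources, at least $2R/\kappa$ apart, such that $\min_it_i^2\ge\Lambda\log M$.*

- *If $\Lambda\ge(1-\gamma)^{-2}$, the worst-case success probability of TEP tends to one.*
- *If $\Lambda\le(1-\gamma)^3$, the worst-case success probability of every estimator tends to zero.*

By (6.1), the critical amplitude is of order $\sigma\sqrt{\log M}/(\kappa h)$, and the gap is of order $(\kappa h)^2$. For comparison, (3.1) requires amplitudes of order at least $\sigma\sqrt{\log K}/(\kappa h)^2$. It also requires $\Gamma M\mu_V=O((\kappa h)^2)$, even without noise.

## 7. Proofs of the Main Results

### 7.1. Proof of Proposition 5.5

*Step 1: summing over moves.* We add up the stationarity inequalities for a family of test moves, a device familiar from the analysis of local search [1].

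Let $\Omega$ be admissible, and let $x$ be a least-squares coefficient vector supported in $\Omega$. Put

$$z=\hat\rho-x,\qquad w=\mathcal Az,\qquad w_B=\mathcal Az_B,$$

so that $r_\Omega=r+w$. Call a block $B$ *correct* if $\Omega\cap B=S\cap B$. The number $n$ of incorrect blocks is at most $M+|\Omega|$.

Let $\Omega_B=(\Omega\setminus B)\cup(S\cap B)$. This set equals $\Omega$ if $B$ is correct, and otherwise it is one move away from $\Omega$. It contains the support of $x+z_B$, whose residual is $r_\Omega-w_B$. Hence

$$F_\lambda(\Omega)-F_\lambda(\Omega_B)\ge2\operatorname{Re}\langle r+w,w_B\rangle-\|w_B\|^2+\lambda^2\big(|\Omega\cap B|-|S\cap B|\big).$$

If $\Omega$ is stationary, summing over the blocks gives

$$2\|w\|^2-\sum_B\|w_B\|^2+2\operatorname{Re}\langle r,w\rangle+\lambda^2(|\Omega|-M)\le\frac{n\lambda^2}{N}. \tag{7.1}$$

*Step 2: the size of stationary sets.* Assume $\lambda\ge4\nu$. By (a),

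$$2|\langle r,w\rangle|\le\tfrac14\big(\|w\|^2+\lambda^2|\Omega|\big). \tag{7.2}$$

So, whatever the size of $\Omega$, the excess $X_\lambda(\Omega)=F_\lambda(\Omega)-\|r\|^2$ satisfies

$$\tfrac34\big(\|w\|^2+\lambda^2|\Omega|\big)\le X_\lambda(\Omega)\le\tfrac54\big(\|w\|^2+\lambda^2|\Omega|\big). \tag{7.3}$$

Now let $\Omega$ be stationary with $|\Omega|\le10M$. By (5.1), $\sum_B\|w_B\|^2\le\frac43\|w\|^2$. Inserting this and (7.2) into (7.1), and using $n/N\le(M+|\Omega|)/4$, we get

$$\tfrac5{12}\|w\|^2+\tfrac12\lambda^2|\Omega|\le\tfrac54\lambda^2M.$$

Thus $\|w\|^2+\lambda^2|\Omega|\le3\lambda^2M$, and so

$$|\Omega|\le3M,\qquad X_\lambda(\Omega)\le\tfrac{15}4\lambda^2M. \tag{7.4}$$

*Step 3: induction over the levels.* We claim that every visited level satisfies $\lambda\ge4\nu$ and begins with $X_\lambda\le\frac{15}2\lambda^2M$. This holds at the first level, where $\lambda=\|b\|\ge\|r\|$ and $X_\lambda(\emptyset)\le\lambda^2$.

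Suppose it holds at level $\lambda$. Moves decrease $X_\lambda$, so (7.3) gives $|\Omega|\le10M$ throughout the level. Since $X_\lambda\ge0$, there are at most $\frac{15}2MN$ moves. The last set is stationary and satisfies (7.4), which gives the required bound on $X_{\lambda/\sqrt2}$.

For that set, (a) gives

$$\|r_\Omega\|^2\ge\|r\|^2-\nu^2|\Omega|\ge\Big(1-\frac{3M\tau^2}{36}\Big)\|r\|^2\ge\tfrac{95}{96}\|r\|^2 .$$

If the algorithm does not stop, then $\lambda^2/2>\tau^2\|r_\Omega\|^2/2\ge16\nu^2$. This proves the claim. When $r\neq0$, it also proves termination and the bound on the number of levels.

If the algorithm stops because $\lambda\le\tau\|r_\Omega\|$, then (7.4) gives $\lambda^2\le\tau^2\|r\|^2+\frac{15}{32}\lambda^2$. Therefore

$$\lambda^2\le2\tau^2\|r\|^2. \tag{7.5}$$

*Step 4: identifying the stationary set.* Write $\zeta_{ij}=|\langle u_{ij},r\rangle|$. We show that the last set of a level equals $S$ whenever

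$$|\hat\rho_i|^2>3\lambda^2,\qquad \alpha|\hat\rho_i|\tan(\theta_{ij}/2)-\zeta_{ij}>\lambda/\sqrt N \tag{7.6}$$

for all $i\in S$ and $j\in V_i\setminus\{i\}$. By (5.1) and (7.1),

$$\sum_BD_B\le\frac{n\lambda^2}{N},\qquad D_B:=\alpha\|w_B\|^2+2\operatorname{Re}\langle r,w_B\rangle+\lambda^2\big(|\Omega\cap B|-|S\cap B|\big). \tag{7.7}$$

For a correct block, $w_B\perp r$ and so $D_B\ge0$. It suffices to show that $D_B>\lambda^2/N$ for every incorrect block, since (7.7) then forces $n=0$.

Put $J=\Omega\cap B$. By (a), $\alpha\ge1/2$ and $\lambda\ge4\nu$,

$$\alpha\|w_B\|^2+2\operatorname{Re}\langle r,w_B\rangle\ge-\nu^2|J|/\alpha\ge-\lambda^2|J|/8 .$$

There are four kinds of incorrect block.

1. $B$ is a singleton outside the vicinities of the sources. Then $D_B\ge\frac78\lambda^2$.
2. $B=V_i$ and $|J|\ge2$. Then $D_B\ge(\frac78|J|-1)\lambda^2\ge\frac34\lambda^2$.
3. $B=V_i$ and $J=\emptyset$. Then $D_B=\alpha|\hat\rho_i|^2-\lambda^2>\frac12\lambda^2$.
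4. $B=V_i$ and $J=\{j\}$ with $j\ne i$.

In the fourth case we drop the subscripts of $\theta_{ij}$ and $\zeta_{ij}$. We have $w_B=\hat\rho_ia_i-x_ja_j$ and $|\langle r,a_j\rangle|=\zeta\sin\theta$. Put $q=|\hat\rho_i|\cos\theta+\zeta\sin\theta/\alpha$. Then

$$D_B\ge\alpha\big(|\hat\rho_i|^2+|x_j|^2-2|x_j|q\big)\ge\alpha\big(|\hat\rho_i|^2-q^2\big).$$

Let $L=\alpha|\hat\rho_i|\tan(\theta/2)$. Then $|\hat\rho_i|-q=(L-\zeta)\sin\theta/\alpha$, which is positive by (7.6). Since $\sin\theta\ge\tan(\theta/2)$ on $(0,\pi/2]$,

$$D_B\ge\alpha|\hat\rho_i|\big(|\hat\rho_i|-q\big)=|\hat\rho_i|\sin\theta\,(L-\zeta)\ge L(L-\zeta)>\lambda^2/N .$$

*Step 5: conclusion.* Suppose $r\ne0$. By Step 3 the last residual of each level is nonzero, so the algorithm stops with (7.5). Together with (b), (c) and $\tau^2\le1/8$, this gives (7.6). Hence the output is $S$.

Suppose $r=0$. By (b) and (c), (7.6) holds for all small $\lambda$, so the algorithm terminates. Since (7.5) is impossible, it stops with $w=r_\Omega=0$. By (5.1), every $w_B$ vanishes. This excludes the third and fourth kinds of block, because $\hat\rho_i\ne0$ and no two columns are collinear. The estimates for the first two kinds did not use (7.6). So (7.7) again gives $n=0$. ∎

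### 7.2. Proof of Theorem 5.2

If $e=0$, then $r=0$ and $\hat\rho=\rho$, so (a)–(c) hold. Let $e\ne0$.

Suppose $u$ is uniform on the unit sphere of $\mathbb C^n$ and $P$ is an orthogonal projection of rank $l<n$. Then $\|Pu\|^2$ has the $\mathrm{Beta}(l,n-l)$ law, which is the law of the $l$-th smallest of $n-1$ independent uniform variables. Hence

$$\mathbb P(\|Pu\|^2>x)=\mathbb P\big(\mathrm{Bin}(n-1,x)\le l-1\big),\qquad 0\le x\le1. \tag{7.8}$$

Put $\tau_0=\tau/6$. By (5.2), $M\le N/648$. In particular $N\ge4$ and $M+1\le N/9$, so

$$(N-M-1)\tau_0^2\ge2\log(2K/\varepsilon).$$

By (5.1) with $\Omega=\emptyset$, the least eigenvalue of $\mathcal A_S^*\mathcal A_S$ is at least $1-\delta$.

*Condition (a).* The direction of $r$ is uniform in the range of $Q_S$, which has dimension $N-M$. Let $|J|=l\ge1$. Condition (a) holds for $J$ if the projection of $r$ onto $\operatorname{span}\{Q_Sa_j:j\in J\}$ has squared norm at most $l\tau_0^2\|r\|^2$. This is automatic if $l\tau_0^2\ge1$. Otherwise, apply (7.8) and Markov's inequality for $2^{-\mathrm{Bin}}$. The failure probability is at most

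$$2^{l-1}\exp\big(-(N-M-1)l\tau_0^2/2\big)\le\tfrac12(\varepsilon/K)^l.$$

There are at most $K^l/l!$ sets of size $l$. So (a) fails with probability at most $(e^\varepsilon-1)/2\le\varepsilon$.

*Condition (b).* We have $\hat\rho_i-\rho_i=\langle v_i,e\rangle$, where $v_i$ is the $i$-th column of $\mathcal A_S(\mathcal A_S^*\mathcal A_S)^{-1}$. Moreover $\|v_i\|^2\le1/(1-\delta)\le4/3$. By (7.8), outside an event of probability $M(1-\tau_0^2)^{N-1}\le\varepsilon$,

$$|\hat\rho_i-\rho_i|\le\|v_i\|\tau_0\|e\|\le\tau\|e\|/5\qquad(i\in S).$$

With (5.2) and $\|r\|\le\|e\|$, this gives (b).

*Condition (c).* Fix $i$ and $j$, and write $\theta=\theta_{ij}$. Let $\tilde v=v_i/\|v_i\|$. Let $\tilde u$ be a unit vector in the range of $Q_S$ of which $Q_Su_{ij}$ is a multiple. The vectors $\tilde u$ and $\tilde v$ are orthonormal. Put

$$Y^2=|\langle\tilde u,e\rangle|^2+|\langle\tilde v,e\rangle|^2.$$

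Since $\alpha\|v_i\|\le1$, the Cauchy–Schwarz inequality gives

$$\begin{aligned}\alpha|\hat\rho_i|\tan\tfrac\theta2-|\langle u_{ij},r\rangle|&\ge\alpha|\rho_i|\tan\tfrac\theta2-|\langle\tilde v,e\rangle|\tan\tfrac\theta2-|\langle\tilde u,e\rangle|\\&\ge\frac{\alpha|\rho_i|\sin(\theta/2)-Y}{\cos(\theta/2)}.\end{aligned}$$

Let $q=\alpha|\rho_i|\sin(\theta/2)/\sigma_e-\frac12$. As $\|r\|/\sqrt N\le\sigma_e$, condition (c) holds for this pair if $Y<q\sigma_e$.

For $q\ge1/2$, formula (7.8) with $l=2$ gives

$$\mathbb P(Y\ge q\sigma_e)=\Big(1-\frac{q^2}{N-2}\Big)_+^{N-2}(1+q^2)\le(1+q^2)e^{-q^2}\le e^{-(q-1/2)^2}.$$

The last step holds because $q-\frac14-\log(1+q^2)$ is nondecreasing and is positive at $q=1/2$. For $q<1/2$ the corresponding term in (5.3) equals one. A union bound and Proposition 5.5 complete the proof. ∎

### 7.3. Proof of Theorem 5.3

Choose the phase $\phi_i$ of each moved source so that $w_i=\rho_i(a_i-e^{\mathrm i\phi_i}a_{i'})$ has norm $2|\rho_i|\sin(\theta_{ii'}/2)$. Applying (5.1) to $w_i/\|w_i\|\pm w_k/\|w_k\|$ gives

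$$|\operatorname{Re}\langle w_i,w_k\rangle|\le\delta\|w_i\|\|w_k\|\qquad(i\ne k).$$

The $2^m$ scenes have distinct supports, so the average success probability is largest for the maximum likelihood rule. Fix the true scene. Switching the position of source $i$ changes the mean of $b$ by $\epsilon_iw_i$ for some sign $\epsilon_i$. The true scene can maximize the likelihood only if $\|e-\epsilon_iw_i\|\ge\|e\|$ for every $i\in T$. This implies

$$Y_i:=\frac{\sqrt2\,\epsilon_i\operatorname{Re}\langle w_i,e\rangle}{\sigma\|w_i\|}\le\frac{\|w_i\|}{\sqrt2\,\sigma}\le\sqrt2\,t\qquad(i\in T).$$

The $Y_i$ are jointly Gaussian and standard, with correlations at most $\delta$. By Slepian's inequality [19], raising all correlations to $\delta$ cannot decrease the probability of this event. This gives (5.4). The last assertion follows because $\max_{l\le m}Z_l/\sqrt{2\log m}\to1$ in probability. ∎

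### 7.4. Proof of Theorem 5.4

Here $M+1\le N/2$ by (5.2), and $\|v_i\|^2\le4/3$ by Gershgorin's theorem. Apply (7.8) with $l=1$, and note that $(1-\tau^2)^{N-M-1}\le\varepsilon/K$. With probability at least $1-2\varepsilon$, for all $j$ and all $i\in S$,

$$|\langle a_j,r\rangle|\le\tau\|Q_Sa_j\|\|r\|,\qquad |\hat\rho_i|\ge\rho_{\min}-\tfrac2{\sqrt3}\tau\|e\|\ge0.6\rho_{\min}.$$

The first bound shows that TOMP stops if it reaches $S$.

Let $\Omega\subsetneq S$. Then $r_\Omega=\mathcal Az+r$, where $z$ is supported in $S$ and agrees with $\hat\rho$ on $S\setminus\Omega$. So $\|z\|_\infty\ge0.6\rho_{\min}$, and

$$m:=\max_{k\in S}|\langle a_k,r_\Omega\rangle|\ge(1-\mu_S)\|z\|_\infty\ge0.45\rho_{\min}.$$

This maximum is attained outside $\Omega$. For $j\notin S$, (5.5) gives

$$m-|\langle a_j,r_\Omega\rangle|\ge\Big(1-\mu_S-\sum_{k\in S}|\langle a_j,a_k\rangle|\Big)\|z\|_\infty-\tau\|Q_Sa_j\|\|e\|>0 .$$

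Finally, $\|\mathcal Az\|^2\le M\|z\|_\infty m\le\frac43Mm^2$. Therefore

$$\tau^2\|r_\Omega\|^2\le\frac{m^2}6+\frac{\rho_{\min}^2}9<m^2 .$$

So TOMP continues and selects an index in $S\setminus\Omega$. Induction completes the proof. ∎

### 7.5. Proof of Proposition 6.1

Let $U\subset\mathbb R^{d-1}\times(0,\infty)$ be a compact box containing $\operatorname{supp}p$ in its interior. Write

$$\|f\|_p^2=\int|f|^2p,\qquad \|f\|_N^2=\frac1N\sum_{n=1}^N|f(\xi_n)|^2 .$$

*Step 1: oscillation.* Let $\Phi_y(\xi)=s|x-y|$. For $y\ne y'$ in $W$, the function $\varphi=(\Phi_{y'}-\Phi_y)/|y'-y|$ and each of its derivatives are bounded on $U$, uniformly in $y,y'$.

We also have $|\nabla\varphi|\ge c$. Indeed, writing $y=(y_\parallel,y_d)$,

$$\nabla\Phi_y=(P,Q)=\Big(\frac{s(x-y_\parallel)}{|x-y|},\ |x-y|\Big).$$

Thus $y_\parallel=x-QP/s$ and $y_d^2=Q^2(1-|P|^2/s^2)$. Since $s$ and $y_d$ are bounded below, $y$ is a Lipschitz function of $\nabla\Phi_y(\xi)$, uniformly in $\xi\in U$.

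Integrating by parts $d+1$ times gives, for smooth $\psi$ supported in the interior of $U$,

$$\Big|\int\psi\,e^{\mathrm i\kappa(\Phi_{y'}-\Phi_y)}\,d\xi\Big|\le C\|\psi\|_{C^{d+1}}(\kappa|y-y'|)^{-d-1}. \tag{7.9}$$

*Step 2: pairs of points.* We use divided differences, as is standard for close exponentials. Put $\ell=\kappa|y-y'|$ and

$$f_{y,y'}=\begin{cases}(f_{y'}-f_y)/\ell,&\ell\le1,\\ f_{y'},&\ell>1.\end{cases}$$

For $\kappa\ge1$, each of $f_y$ and $f_{y,y'}$ has the form $\psi e^{\mathrm i\kappa\Phi_{y''}}$, with $y''\in\{y,y'\}$ and $\psi$ uniformly bounded in $C^{d+1}(U)$. We claim that for all large $\kappa$,

$$\|c_1f_y+c_2f_{y,y'}\|_p^2\ge c\,(|c_1|^2+|c_2|^2)\qquad(c_1,c_2\in\mathbb C). \tag{7.10}$$

Otherwise there is a sequence with $\kappa\to\infty$ and unit vectors $(c_1,c_2)$ along which the left side tends to zero. Passing to a subsequence, we may assume that $(c_1,c_2)$ converges, that $\ell\to\ell_\infty\in[0,\infty]$, and that $\varphi\to\varphi_\infty$ in $C^1(U)$. We may also assume that the same case of the definition of $f_{y,y'}$ applies throughout.

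If $\ell_\infty=\infty$, then (7.9) and a smooth $L^1$ approximation of $p$ give $\langle f_y,f_{y'}\rangle_p\to0$. This is a contradiction, because $|f_y|$ and $|f_{y'}|$ are bounded below.

If $\ell_\infty<\infty$, we use $f_{y'}/f_y=(1+O(\ell/\kappa))e^{\mathrm i\ell\varphi}$. It shows that $f_{y,y'}/f_y$ converges uniformly to $\mathrm i\varphi_\infty$ when $\ell_\infty=0$. When $\ell_\infty>0$, the limit is $(e^{\mathrm i\ell_\infty\varphi_\infty}-1)/\ell_\infty$ or $e^{\mathrm i\ell_\infty\varphi_\infty}$. The limit would have to be constant almost everywhere on $\{p>0\}$. But its level sets have measure zero, because $|\nabla\varphi_\infty|\ge c$. This proves (7.10).

*Step 3: separated clusters.* Let $S$ be $2R/\kappa$-separated and let $\Omega$ be admissible, hence $R/\kappa$-separated. Join $i\in S$ to $j\in\Omega$ if $\kappa|y_i-y_j|<R/2$. This partitions $S\cup\Omega$ into clusters of one or two points. Different clusters are at least $R/(2\kappa)$ apart, and each cluster lies in a single block.

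Let $g_l$ be in the span of the functions $f_y$ of the $l$-th cluster. By Step 2, its coefficients in the basis constructed there, and also $\sup_U|g_l|$, are at most $C\|g_l\|_p$.

Since $p$ is Riemann integrable, for any $\delta'>0$ there are smooth $p_-\le p\le p_+$, supported in the interior of $U$, with $\int(p_+-p_-)\le\delta'$. Then

$$\Big|\int|g_l|^2(p_\pm-p)\Big|\le C\delta'\|g_l\|_p^2 .$$

For $y$ in one cluster, volume packing bounds the sum of $(\kappa|y-y'|)^{-d-1}$ over the points $y'$ of all other clusters by $CR^{-d-1}$. So (7.9) and the Schur test give

$$\Big|\sum_{l\ne l'}\int\overline{g_l}\,g_{l'}\,p_\pm\Big|\le C(p_\pm)R^{-d-1}\sum_l\|g_l\|_p^2 .$$

The quantity $\|\sum_lg_l\|_p^2$ lies between the corresponding integrals against $p_-$ and $p_+$. Choosing first $\delta'$ small and then $R$ large, we obtain

$$\Big(1-\frac\delta8\Big)\sum_l\|g_l\|_p^2\le\Big\|\sum_lg_l\Big\|_p^2\le\Big(1+\frac\delta8\Big)\sum_l\|g_l\|_p^2. \tag{7.11}$$

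*Step 4: sampling.* We use the following result of Brugiapaglia, Dirksen, Jung and Rauhut [3, Theorem 1.1]. There are absolute constants $\beta_0,C_0,C_1>0$ with this property. Let $X_1,\dots,X_N$ be independent copies of a random vector $X\in\mathbb C^n$ with $\|X\|_\infty\le L$. Let $\mathcal T\subset\{v:\|v\|_1\le\sqrt m\}$ and $0<\beta<\beta_0$. Suppose that

$$N\ge C_0L^2\beta^{-2}m\log(en)\log^2(mL^2/\beta).$$

Then, with probability at least $1-2\exp(-\beta^2N/(mL^2))$,

$$\sup_{v\in\mathcal T}\Big|\frac1N\sum_{k=1}^N|\langle v,X_k\rangle|^2-\mathbb E|\langle v,X\rangle|^2\Big|\le C_1\beta\Big(1+\sup_{v\in\mathcal T}\mathbb E|\langle v,X\rangle|^2\Big).$$

Let $X$ list the values at $\xi$ of the $K^2$ uniformly bounded functions $f_{y_k}$ and $f_{y_k,y_j}$. Let $\mathcal T$ consist of the conjugated coefficient vectors of the following functions $g$ with $\|g\|_p=1$:

- the sums in Step 3, for all such $S$ and $\Omega$ with $|S|=M$ and $|\Omega|\le10M$;
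- the combinations of $f_{y_k}$ and $f_{y_k,y_j}$, for all $j\ne k$.

These vectors have at most $11M$ nonzero entries. Their Euclidean norms are bounded by (7.10) and (7.11). So we may take $m=CM$, and $\beta$ a small multiple of $\delta$. With the stated probability, all these functions satisfy

$$\Big(1-\frac\delta8\Big)\|g\|_p^2\le\|g\|_N^2\le\Big(1+\frac\delta8\Big)\|g\|_p^2. \tag{7.12}$$

Apply the lower bounds in (7.11) and (7.12) to the whole sum, and the upper bounds to its part in each block. This gives

$$\|\mathcal Az\|^2\ge\Big(\frac{1-\delta/8}{1+\delta/8}\Big)^2\sum_B\|\mathcal Az_B\|^2\ge(1-\delta)\sum_B\|\mathcal Az_B\|^2 .$$

The normalization of the columns only rescales the entries of $z$, so it does not affect this argument.

Finally, with $\ell=\kappa|y_j-y_k|$,

$$\sin\theta_{jk}=\min\{\ell,1\}\cdot\frac{\min_{c_1}\|c_1f_{y_k}+f_{y_k,y_j}\|_N}{\|f_{y_j}\|_N}.$$

The fraction lies between two positive constants, by (7.10), (7.12) and the uniform bounds on the functions. This proves (6.1). ∎

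### 7.6. Proofs of Theorem 6.2 and Corollary 6.3

For large $\kappa$, every grid point has a neighbor at distance $h$. So (6.1) gives

$$c\kappa h\le\chi_i\le C\kappa h. \tag{7.13}$$

Let $j\in V_i\setminus\{i\}$ and write $y_j-y_i=h\mathbf n$ with $\mathbf n\in\mathbb Z^d$. Then $\min\{\kappa h|\mathbf n|,1\}\ge\kappa h|\mathbf n|/R$. Hence

$$\sin(\theta_{ij}/2)\ge m_{\mathbf n}\chi_i,\qquad m_{\mathbf n}:=\max\{1,c|\mathbf n|\}.$$

*Part (a).* We have $M\tau^2\to0$ and $\tau\le9\sqrt{3\log K/N}$. Also $\sigma_e/\sigma\to1$ in probability. Since $27\sqrt3<50$, condition (5.2) holds with probability tending to one.

The hypothesis forces $\min_it_i\to\infty$, and $(1-2\delta)^2>1-\gamma$. So, with probability tending to one over $\|e\|$, the sum in (5.3) is at most

$$\sum_{i\in S}\sum_{\mathbf n\ne0}e^{-(1-\gamma)t_i^2m_{\mathbf n}^2}\le\sum_{i\in S}e^{-(1-\gamma)t_i^2}\sum_{\mathbf n\ne0}e^{-(m_{\mathbf n}^2-1)}.$$

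The last series is a finite constant, so the bound tends to zero. Since $\varepsilon=1/K\to0$, Theorem 5.2 gives the result.

By (7.13), $|\rho_i|\ge c\sigma t_i/(\kappa h)$. Thus the condition on $\rho_{\min}$ eventually holds if $(\kappa h)^2\log K$ is bounded.

*Part (b).* Choose $c_*$ with $(1+\gamma)^{-1}<c_*<1-\delta$, and order the values as $t_{(1)}\le\dots\le t_{(M)}$. Let $m$ be the largest index with $t_{(m)}^2\le c_*\log m$, or $m=0$ if there is none. Then

$$\sum_{i\in S}e^{-(1+\gamma)t_i^2}\le m+\sum_{l\ge1}l^{-c_*(1+\gamma)}.$$

The series converges, so $m\to\infty$. Moving sources within their vicinities leaves them at least $2R/\kappa$ apart, and in particular the moved set is admissible. Theorem 5.3, applied to the $m$ sources with the smallest $t_i$, proves (b).

*The corollary.* If $\Lambda\ge(1-\gamma)^{-2}$, the sum in (a) is at most $M^{1-1/(1-\gamma)}\to0$. Moreover $\rho_{\min}\ge c\sigma\sqrt{\log M}/(\kappa h)$, which eventually exceeds $50\sigma\sqrt{\log K}$. So (a) applies to every sequence of scenes in the class.

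For the converse, we must keep the perturbed scenes inside the class. Start at any grid point $j$ and follow the sequence $j,j',j'',\dots$. By the symmetry of vicinities, $\chi$ does not increase along it. By (7.13), after a bounded number of steps we reach a point $i$ with $\chi_{i'}\ge(1-\gamma)\chi_i$. So such a point exists within distance $C/\kappa$ of every grid point.

Since $M=o(\kappa^d)$, we can place $M$ sources at such points, at least $4R/\kappa$ apart. Choose their amplitudes so that $t_i^2=(1-\gamma)\log M$. The sum in (b) then equals $M^{\gamma^2}\to\infty$. Every perturbed scene satisfies $\min_it_i^2\ge(1-\gamma)^3\log M$, so it belongs to the class. Part (b) completes the proof. ∎

## 8. Conclusions

For decoupled sources above the detection level (5.2), exact recovery is governed by the quantities $|\rho_i|\sin(\theta_{ij}/2)$. For random passive arrays and fine grids, TEP reaches the resulting threshold without knowing the number of sources or the noise level.

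The result has limitations. The separation $R$ depends on the accuracy $\gamma$ and is not computed explicitly. The constants in (5.2) are not optimized. We verified decoupling for independent receiver–frequency pairs, not for regular arrays, and we report no numerical experiments. We leave open the exact threshold at a fixed separation close to the Rayleigh length.
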